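# The Price of Safety in Non-Stationary Contextual Pricing with Known Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller prices products from their features, sees only whether each one sells, and faces a linear valuation whose parameter drifts by at most $C_T$ in total over $T$ rounds. For known, smooth and strictly log-concave noise, Baby, Xu & Wang (2023) achieve dynamic regret $\tilde O(T^{1/3}C_T^{2/3})$ under hard safety constraints. They also show that, for Gaussian noise, an unconstrained seller does no better. We determine how far these conclusions extend to other known noise laws.

Fix the dimension and let $1\le C_T\le T$. Let $a$ and $b$ be the best exponents in regret bounds $\tilde O(T^aC_T^{1-a})$ for unconstrained sellers and $\tilde O(T^bC_T^{1-b})$ for safe sellers. Over all noise laws with an integrable upper tail and a non-constant optimal price, the pairs that occur are exactly those with
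$$\frac13\le b\le\frac23,\qquad \frac{3b}{2+3b}\le a\le b .$$
So no such law admits an exponent below $1/3$, and safety can cost a polynomial factor. For an explicit noise with monotone hazard rate, a price cap lying strictly above every optimal price raises the minimax regret from $\tilde\Theta(\sqrt{TC_T})$ to $\tilde\Theta(T^{2/3}C_T^{1/3})$.

## 1 Introduction

In contextual pricing, a seller learns how much customers value product features while selling to them. We study the non-stationary model of Baby, Xu & Wang (2023), abbreviated BXW below.

> **Contextual pricing.** For $t=1,\dots,T$:
> 1. The seller sees a feature $x_t\in\mathbb R^d$ and a convex domain $\mathcal D_t$ containing the hidden parameter $\theta_t^*$.
> 2. The customer's valuation is $x_t^\top\theta_t^*+N_t$, where the noises $N_t$ are i.i.d. with a known law.
> 3. The seller posts a price $v_t$, observes $\mathbb 1_t=\mathbb 1(v_t\le x_t^\top\theta_t^*+N_t)$, and is paid if the product sells.

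The parameters satisfy $\sum_t\|\theta^*_{t+1}-\theta^*_t\|_1\le C_T$. Dynamic regret compares the seller's expected revenue with that of an oracle who knows every $\theta_t^*$.

**Safe and Free Sellers.** A *safe* (or proper) seller must post a price that is optimal for some parameter in $\mathcal D_t$. BXW use this rule to model price floors, legal caps and consistency requirements. A *free* seller may post any price. Since $\theta_t^*\in\mathcal D_t$, safety never forbids the oracle's price. It can only hurt by restricting what the seller learns.

**Beyond Smooth Log-Concave Noise.** The upper bound of BXW needs a twice continuously differentiable CDF $F$ with both $F$ and $1-F$ strictly log-concave. Their lower bound is for Gaussian noise. Other laws can be far more informative: an atom, for example, lets the seller locate $x_t^\top\theta_t^*$ by binary search. This raises two questions. Can a favorable noise beat $T^{1/3}C_T^{2/3}$? And is safety always free?

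### 1.1 Summary of Contributions

All results assume that the noise is known, that $\mathbb E[N_t^+]<\infty$, and that $1\le C_T\le T$. The values $x_t^\top\theta_t^*$ lie in a compact part of an open interval $I$ on which positive revenue is possible.

1. **A lower bound for every noise.** Unless one price is optimal on all of $I$, even a free seller suffers $\Omega(T^{1/3}C_T^{2/3})$ regret on some such compact part (Section 3.3). In the other direction, a safe seller who knows $C_T$ can always achieve $\tilde O(T^{2/3}C_T^{1/3})$ (Section 3.2).
2. **Formulas for both minimax regrets.** When the optimal sale probabilities fill an open interval, we express both regrets through two moduli of the noise. The upper and lower bounds agree up to factors of $d$ and $\log T$ and a slight enlargement of the range of values (Sections 3.1 and 3.3).
3. **A polynomial price of safety.** For an explicit noise with monotone hazard rate, a cap that never binds raises the minimax regret from $\tilde\Theta(\sqrt{TC_T})$ to $\tilde\Theta(T^{2/3}C_T^{1/3})$ (Theorem 3.8).
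4. **The exact region.** We determine all pairs of free and safe exponents (Theorem 3.9). In particular, the gap of $1/6$ in item 3 is the largest possible.

**Novelty.** To our knowledge, this is the first polynomial separation between safe and free sellers in this model, and the first dynamic regret lower bound covering all such noise laws. The curved boundary $a=3b/(2+3b)$ comes from markets that make rare, short excursions. Letting the market take two values equally often, as is usual, gives a weaker bound (Remark 3.10).

**Summary of techniques.** The optimal revenue is a convex function of $x^\top\theta$, and its slope is the optimal sale probability. We show that the regularity of this slope *and of its inverse* determines the cost of a small estimation error. The lower bounds hide excursions that are too short for near-optimal prices to detect. The seller must then either miss them or keep paying for informative prices. The matching algorithm runs one estimator per error scale and decides, scale by scale, whether that payment is worthwhile.

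### 1.2 Related Works

Table 1: Dynamic regret with known noise, omitting factors of $d$ and $\log T$.

| Noise | Free seller | Safe seller | Source |
|---|---|---|---|
| Gaussian | $T^{1/3}C_T^{2/3}$ | $T^{1/3}C_T^{2/3}$ | BXW |
| None | $\sqrt{TC_T}$ | not considered | Feng & Rezaeimoghadam (2026) |
| Any, with non-constant optimal price | at least $T^{1/3}C_T^{2/3}$ | at most $T^{2/3}C_T^{1/3}$ | **This work** |
| Tame (Section 2.3) | $\Phi(\mu,\chi)$ | $\Phi(\mu,0)$ | **This work** |
| $\mathbb D_{0,0}$ (Section 2.4) | $\sqrt{TC_T}$ | $T^{2/3}C_T^{1/3}$ | **This work** |

**Dynamic Pricing.** Stationary contextual pricing has been studied with known noise (Cohen et al., 2020; Xu & Wang, 2021) and with unknown noise (Tullii et al., 2024). Javanmard (2017) treats drifting coefficients under log-concave noise. Paes Leme et al. (2021) and Feng & Rezaeimoghadam (2026) study drift without noise. Jiang & Zhao (2026) consider generalized linear demand in which the price sensitivity is also unknown and drifts. The closest work to ours is BXW, whose model and notion of safety we adopt.

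**Dynamic Regret.** For exp-concave losses, proper learning is now known to attain the optimal exponent on general convex domains (Zhang et al., 2025; 2026), and the dependence on dimension has been sharpened (Li et al., 2026). In those problems the feedback does not depend on the learner's action. Our separation arises because in pricing it does.

**Tools.** Our lower bounds build on the block constructions of Besbes et al. (2014) and the trade-off between exploration and change detection in Garivier & Moulines (2011). Weighing regret against information is also the basis of partial monitoring (Bartók et al., 2014) and of the decision-estimation coefficient (Foster et al., 2021).

Our estimators combine the density updates and window medians of Paes Leme et al. (2022) with fixed share (Herbster & Warmuth, 1998). Feng & Rezaeimoghadam (2026) also run one learner per drift scale. Algorithm 2 uses one-sided importance weights (Cesa-Bianchi et al., 2017), implicit exploration (Kocák et al., 2014) and an optimism term as in Zhang (2022).

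## 2 Notations and Problem Setup

This section fixes the model, defines the two moduli, and introduces our examples. Proofs of all lemmas are in Appendix A.

### 2.1 Symbols and Notations

Write $u_t=x_t^\top\theta_t^*$ and $U_t=\{x_t^\top\theta:\theta\in\mathcal D_t\}$. Let $S(z)=\Pr(N_t\ge z)$. We call $v-u$ the *offset* of price $v$ at value $u$. Throughout, $T\ge2$, $1\le C_T\le T$, and
$$\nu=C_T/T,\qquad \epsilon=\nu^{1/3},\qquad \Lambda=dC_T\log T .$$

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that may depend on the noise and on the fixed bounds and intervals below. These constants do not depend on $d$, $T$, $C_T$ or the scale $s$. The symbols $\tilde O,\tilde\Theta$ also hide powers of $d$ and $\log T$.

### 2.2 Technical Assumptions

Fix a constant $B\ge3$ and an open interval $I\subseteq(-B,B)$. The letters $K,K'$ denote compact subintervals of $I$ of positive length. We write $K\Subset K'$ if $K$ lies in the interior of $K'$.

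**Assumption 1** (Noise). $\mathbb E[N_t^+]<\infty$, and $\Pr(u+N_t>0)>0$ for all $u\in I$.

**Assumption 2** (Market with range $K$). We have $\|x_t\|_2\le1$. Each $\mathcal D_t$ is a closed convex subset of the Euclidean ball of radius $B$, with $\theta_t^*\in\mathcal D_t$ and $U_t\subseteq K$. The total variation of $(\theta_t^*)$ is at most $C_T$.

The triple $(x_t,\mathcal D_t,\theta_t^*)$ may depend on earlier rounds. Our lower bounds use only sequences chosen in advance.

We let a free seller post any real price, with non-positive prices earning nothing. This only strengthens the lower bounds, and our algorithms for the examples post positive prices.

### 2.3 Functions and Key Quantities

**Greedy Pricing.** Let
$$g(v,u)=v^+S(v-u),\qquad V(u)=\max_v g(v,u),\qquad r(v,u)=V(u)-g(v,u).$$
The maximum exists because $g(\cdot,u)$ is upper semicontinuous and vanishes at infinity. Let $J(u)$ be the largest maximizer, $w(u)=J(u)-u$ the optimal offset, and $q(u)=S(w(u))$ the optimal sale probability. For all $y\in I$ and $z\in\mathbb R$,
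$$V(y)\ge(y+z)S(z). \tag{1}$$
Taking $z=w(u)$ gives $V(y)\ge V(u)+q(u)(y-u)$. Hence $V$ is convex, increasing and 1-Lipschitz on $I$, and $q$ is a positive, non-decreasing subgradient of it. Also $J=V/q$. On each $K$, all of $V,q,J$ are bounded above and away from zero.

**Dynamic Regret.** The regret is $\mathbb E\sum_t r(v_t,u_t)$. A safe seller posts $v_t=J(\hat u_t)$ with $\hat u_t\in U_t$. Let $R_K^{\rm free}\le R_K^{\rm safe}$ be the minimax regrets of randomized free and safe sellers over markets with range $K$. If $J$ is constant on $I$, both are zero.

Fix $d$. The *free exponent* $a$ is the infimum of all $c$ such that, for every $K$, $R_K^{\rm free}=\tilde O(T^cC_T^{1-c})$ uniformly over $1\le C_T\le T$. The *safe exponent* $b$ is defined in the same way from $R_K^{\rm safe}$.

**The Cost of an Error.** For $s>0$, define
$$\mu_K(s)=\max\Big\{s,\ \sup_{|y-y'|\le s}|q(y)-q(y')|,\ \sup_{|q(y)-q(y')|\le s}|y-y'|\Big\},$$
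where $y,y'\in K$. This function is non-decreasing and bounded on bounded sets. Splitting an interval of arguments or of values into $m$ equal parts shows that
$$\mu_K(ms)\le m\,\mu_K(s)\quad\text{for integers }m\ge1. \tag{2}$$

**The Information in One Price.** For $z\le z'$, put $\Gamma=S(z)-S(z')$ and $p=(S(z)+S(z'))/2$. With $0/0=0$, define
$$\chi(s)=\sup_{z\le z'\le z+s}\frac{\Gamma^2}{p(1-p)} .$$
Since $\Gamma\le2\min\{p,1-p\}\le4p(1-p)$, each ratio is at most $4\Gamma$. Thus $0<\chi\le4$.

**The Rate.** Both minimax regrets will be described by
$$\Phi(\mu,\chi)=\sup_{0<s\le1}\ \min\Big\{Ts\mu(s),\ \ \frac{C_T\,\mu(s)}{s^2},\ \ \sqrt{\frac{TC_T\,\mu(s)}{\chi(s)}}\Big\}. \tag{3}$$
The three terms are the costs of ignoring errors of size $s$, of detecting them with greedy prices, and of detecting them with informative prices. In $\Phi(\mu,0)$ the third term is dropped.

For $\mu=\mu_K$, taking $s=\epsilon$, and using (2) for $s\ge\epsilon$, gives
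$$\tfrac12T^{1/3}C_T^{2/3}\le\Phi(\mu,\chi)\le\Phi(\mu,0)\asymp T\epsilon\,\mu(\epsilon). \tag{4}$$
If $\chi(s)\lesssim s$, the third term at $s=\epsilon$ is $\gtrsim T\epsilon\sqrt{\mu(\epsilon)}\gtrsim T\epsilon\mu(\epsilon)$. Therefore
$$\chi(s)\lesssim s\quad\Longrightarrow\quad\Phi(\mu,\chi)\asymp\Phi(\mu,0). \tag{5}$$

**Tame Noise.** We call the noise *tame* on $I$ if $q(I)$ is an open interval. Equivalently, $q$ has no jump and is not constant near either end of $I$.

**Lemma 2.1.** *Suppose the noise is tame.*

1. *$W=w(I)$ is an open interval. On each compact subinterval of $W$, $|S(z)-S(z')|\asymp|z-z'|$ and $S$ is bounded away from 0 and 1.*
2. *Fix $K$ and $\delta>0$. Then $r(v,u)\gtrsim1$ whenever $u\in K$ and $v-u$ is at distance at least $\delta$ from $w(K)$.*
3. *If $K\Subset K'$ and $u,\hat u\in K$ are distinct, then $r(J(\hat u),u)\lesssim|\hat u-u|\,\mu_{K'}(|\hat u-u|)$.*

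### 2.4 Examples

**Smooth Log-Concave Noise.** Under the assumptions of BXW, with density $f$, the optimal offset solves $u=S(z)/f(z)-z$. The right side is continuously differentiable with derivative at most $-1$. So the noise is tame and $\mu_K(s)\asymp s$. Both rates in (4) are then of order $T^{1/3}C_T^{2/3}$.

**A Two-Parameter Family.** For $\alpha,\kappa\in[0,1]$, let $\varphi(z)=1-\frac12\operatorname{sign}(z)|z|^\alpha$. Define the law $\mathbb D_{\alpha,\kappa}$ by $S(z)=1$ for $z\le-1$, and
$$S(z)=\exp\Big(-\int_{-1}^z\frac{dy}{\varphi(y)}\Big)\ \text{ for }|z|\le1,\qquad S(z)=S(1)\Big(\Big(1-\frac{2(z-1)}{\kappa}\Big)^+\Big)^{\kappa}\ \text{ for }z>1 .$$
When $\kappa=0$, we set $S(z)=0$ for $z>1$.

The law has bounded support and a non-decreasing hazard rate, so $S$ is log-concave. The simplest member is $\mathbb D_{0,0}$. It has hazard rate $2/3$ on $(-1,0)$ and $2$ on $(0,1)$, and its remaining mass is an atom at 1.

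**Lemma 2.2.** *On $I=(-1/2,5/2)$, the law $\mathbb D_{\alpha,\kappa}$ is tame and $1/2\le J\le3/2$. If the interior of $K$ contains 1, then $J$ is not constant on $K$. For such $K$ and all $s\le1$, we have $\mu_K(s)\asymp s^\alpha$ and $\chi(s)\asymp s^\kappa$.*

## 3 Main Results

We first prove upper bounds for tame noise and for arbitrary noise. We then prove the lower bounds, and combine the two to determine the price of safety.

### 3.1 Dynamic Regret of Multi-Scale Pricing

Both of our algorithms keep weights on a Euclidean $\frac1{2T}$-net $\mathcal N$ of the ball of radius $B$, with $|\mathcal N|\le(1+4BT)^d$. The weights $P_1$ are uniform. Given multipliers $M_t(\theta)>0$ with $\sum_\theta P_t(\theta)M_t(\theta)=1$, we update
$$P_{t+1}(\theta)=\Big(1-\frac1T\Big)P_t(\theta)M_t(\theta)+\frac1{T|\mathcal N|}. \tag{6}$$

**Lemma 3.1.** *For each $s\in[1/T,1]$ there are points $\bar\theta_t\in\mathcal N$, determined by $\theta_1^*,\dots,\theta_t^*$, such that on every run*
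$$\|\bar\theta_t-\theta_t^*\|_2\le s\ \text{ for all }t,\qquad \sum_t\log M_t(\bar\theta_t)\lesssim\Lambda/s .$$

**Trackers.** A tracker is specified by a continuous, odd, non-decreasing score $\psi:[-2B,2B]\to[-\frac12,\frac12]$. Let $u_t(\theta)$ be the point of $U_t$ nearest to $x_t^\top\theta$. The tracker outputs the smallest $y\in U_t$ such that
$$\sum_\theta P_t(\theta)\,\psi(y-u_t(\theta))=0 .$$
Such a point exists by the intermediate value theorem. The tracker then receives a signal $\zeta_t\in[-1,1]$ and applies (6) with $M_t(\theta)=1+\zeta_t\psi(y-u_t(\theta))$.

Now let the noise be tame, fix $K\Subset K'$, and write $\mu=\mu_{K'}$. Choose a constant $\delta\in(0,1]$ such that $\delta\mu(\delta)\le1$ and the closed $9\delta$-neighborhood of $w(K)$ lies in $W$. By Lemma 2.1(1) and monotonicity of $S$, there is a constant $\beta\in(0,1/(2B)]$ such that
$$|S(z+e)-S(z)|\ge\beta|e|\quad\text{whenever }\operatorname{dist}(z,w(K))\le8\delta\text{ and }|e|\le2B. \tag{7}$$

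We may assume $T\ge1/\delta$, since otherwise the regret is bounded by a constant. Let $s_j=2^{-j}\delta$ for $j=0,\dots,L$, where $L$ is the largest index with $s_L\ge1/T$. Each scale $s=s_j$ gets a tracker of one of two kinds.

- A **passive** tracker uses $\psi(e)=\frac\beta2\operatorname{sign}(e)(|e|-s)^+$.
- A **probing** tracker fixes $z\le z'\le z+s$ with $\Gamma^2/(p(1-p))\gtrsim\chi(s)$. It uses
$$\psi(e)=\lambda\operatorname{sign}(e)\min\{1,(|e|/s-2)^+\},\qquad \lambda=\frac{\Gamma}{8p(1-p)}\le\frac12 .$$
Its probing probability is $\pi_j=\frac1{2L+2}\sqrt{\nu\mu(s)/\chi(s)}$.

In the *safe version*, all trackers are passive. In the *free version*, tracker $j\ge1$ probes exactly when the third term of (3) is strictly the smallest at $s_j$. In that case $\sqrt{\nu\mu(s_j)/\chi(s_j)}<s_j\mu(s_j)\le1$, so the probing probabilities sum to at most $1/2$.

> **Algorithm 1** Multi-Scale Pricing. In each round $t$:
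> 1. Get the output $\hat u_t^j$ of every tracker $j$.
> 2. Start from $\hat u_t^L$ and project it onto $[\hat u_t^j-4s_j,\ \hat u_t^j+4s_j]$ for $j=L-1,\dots,0$ in turn. Call the result $\hat u_t$.
> 3. Select each probing tracker $j$ with probability $\pi_j$, and select none with the remaining probability.
> 4. If $j$ is selected, post $v_t=\hat u_t^j+(z+z')/2$ and send it $\zeta_t=p-\mathbb 1_t$.
> 5. If none is selected, post $v_t=J(\hat u_t)$ and send each passive tracker $j$ the signal $\zeta_t=S(v_t-\hat u_t^j)-\mathbb 1_t$.
> 6. Send $\zeta_t=0$ to all other trackers.

Each projection in Step 2 moves a point of $U_t$ toward another point of $U_t$. Hence $\hat u_t\in U_t$, and the safe version is indeed safe. It does not use $C_T$.

**Theorem 3.2.** *If the noise is tame and $K\Subset K'$, then*
$$R_K^{\rm safe}\lesssim d\log^2T\cdot\Phi(\mu_{K'},0),\qquad R_K^{\rm free}\lesssim d\log^3T\cdot\Phi(\mu_{K'},\chi).$$

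*Proof.* Say that tracker $j$ *fails* in round $t$ if $|\hat u_t^j-u_t|>4s_j$. Let $F_j$ be its expected number of failures.

**Lemma 3.3.** *A passive tracker has $F_j\lesssim\Lambda/s_j^3$. A probing tracker has $F_j\lesssim\Lambda/(s_j\pi_j\chi(s_j))$.*

Projecting onto an interval that contains $u_t$ cannot increase the distance to $u_t$. So if no tracker fails, $|\hat u_t-u_t|\le4s_L<8/T$. If the smallest failing index is $j\ge1$, then $|\hat u_t-u_t|\le8s_{j-1}=16s_j$. A probe, or a round in which tracker 0 fails, costs $O(1)$. By Lemma 2.1(3) and (2), the regret is at most a constant times
$$1+\sum_{j=0}^L s_j\mu(s_j)F_j+T\sum_{j\text{ probing}}\pi_j .$$

By Lemma 3.3 and $F_j\le T$, a passive scale contributes $O(d\log T)$ times the smaller of the first two terms of (3). A probing scale contributes $O(d\log^2T)$ times the third term. Scale 0 contributes $O(\Lambda)$, which is $O(d\log T)\,\Phi$ by (4). Summing over the $O(\log T)$ scales proves both bounds. ∎

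### 3.2 Safe Pricing under Arbitrary Noise

Without tameness, a small overestimate can lose constant revenue, and an underestimate may leave no trace in the feedback. The next algorithm handles both problems. Set $J_{\max}=\sup_KJ$ and $\eta=\epsilon/(2J_{\max})$.

> **Algorithm 2** Optimistic Safe Pricing. In each round $t$:
> 1. For $\theta\in\mathcal N$, let $y_t(\theta)$ be the point of $U_t$ nearest to $x_t^\top\theta-\epsilon$.
> 2. Draw $\theta'\sim P_t$, put $Y_t=y_t(\theta')$, and post $v_t=J(Y_t)$.
> 3. Compute the shortfall $\xi_t=V(Y_t)-v_t\mathbb 1_t$ and the mass $\tau_t=P_t\{\theta:y_t(\theta)\ge Y_t\}$.
> 4. Apply (6) with $M_t(\theta)\propto e^{\eta G_t(\theta)}$, where
> $$G_t(\theta)=V(y_t(\theta))-\frac{\xi_t\,\mathbb 1(y_t(\theta)\ge Y_t)}{\tau_t+\epsilon}.$$

**Qualitative description.** Each parameter is credited with the revenue it promises. The shortfall is charged to the parameters that promised at least as much as the sampled one.

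**Theorem 3.4.** *For every noise satisfying Assumption 1 and every $K$, we have $R_K^{\rm safe}\lesssim d\log T\cdot T^{2/3}C_T^{1/3}$.*

*Proof.* Take $\bar\theta_t$ from Lemma 3.1 with $s=\epsilon$, so that $u_t-2\epsilon\le y_t(\bar\theta_t)\le u_t$. Let $\mathbb E_t$ condition on everything before the draw in round $t$. Let $\langle\cdot\rangle$ denote the average over $\theta\sim P_t$.

List the distinct values of $y_t(\theta)$ in decreasing order, with masses $p_1,p_2,\dots$. Then
$$\mathbb E_t\frac1{\tau_t+\epsilon}=\sum_i\frac{p_i}{p_1+\dots+p_i+\epsilon}\le\int_0^1\frac{dx}{x+\epsilon}\lesssim\log T. \tag{8}$$

If $Y_t\le y_t(\bar\theta_t)$, then $Y_t\le u_t$, and so $\mathbb E_t[\xi_t\mid Y_t]\le0$. Therefore
$$\mathbb E_tG_t(\bar\theta_t)\ge V(y_t(\bar\theta_t))\ge V(u_t)-2\epsilon .$$

Next, $\langle G_t\rangle=\mathbb E_tV(Y_t)-\xi_t+\epsilon\xi_t/(\tau_t+\epsilon)$ and $|\xi_t|\le J_{\max}$. Also $\langle G_t^2\rangle\lesssim1+1/(\tau_t+\epsilon)$. By (8),
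$$\mathbb E_t\langle G_t\rangle\le\mathbb E_tg(v_t,u_t)+O(\epsilon\log T),\qquad\mathbb E_t\langle G_t^2\rangle\lesssim\log T .$$

Since $|\eta G_t|\le1$, we have $\log M_t(\bar\theta_t)\ge\eta\,(G_t(\bar\theta_t)-\langle G_t\rangle)-\eta^2\langle G_t^2\rangle$. Taking expectations and applying Lemma 3.1 bounds the regret by a constant times $\Lambda/\epsilon^2+T\epsilon\log T$. This is the claim. ∎

### 3.3 Lower Bounds on Dynamic Pricing

**Theorem 3.5.** *Under Assumption 1, the following hold for every $d\ge1$.*

1. *If the noise is tame, $K\Subset K'$, and $J$ is not constant on $K$, then*
$$R_{K'}^{\rm free}\gtrsim\Phi(\mu_K,\chi),\qquad R_{K'}^{\rm safe}\gtrsim\Phi(\mu_K,0).$$
2. *If the noise is not tame, then $R_{K'}^{\rm free}\gtrsim\sqrt{TC_T}$ for some $K'$.*

*In particular, whenever $J$ is not constant on $I$, some $K'$ has $R_{K'}^{\rm free}\gtrsim T^{1/3}C_T^{2/3}$.*

*Proof.* We need two lemmas. The first finds two nearby values that no single price serves well. It does not require tameness.

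**Lemma 3.6.** *Let $K\Subset K'$, with $J$ not constant on $K$. For every sufficiently small $s$, there are $u^-<u^+$ in $K'$ with $u^+-u^-\le s$ and*
$$r(v,u^-)+r(v,u^+)\gtrsim s\,\mu_K(s)\quad\text{for all }v\in\mathbb R .$$

Given such a pair, let $p^\pm=S(v-u^\pm)$. We measure the information in price $v$ by
$$h(v)=1-\sqrt{p^-p^+}-\sqrt{(1-p^-)(1-p^+)} .$$
With $\bar p=(p^-+p^+)/2$, we have the standard bounds
$$h(v)\le p^+-p^-,\qquad h(v)\le\frac{(p^+-p^-)^2}{4\bar p(1-\bar p)}\le\chi(s). \tag{9}$$
The first follows from $\sqrt{xy}\ge\min\{x,y\}$, and the second from $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$.

All markets below have $x_t=e_1$ and $\theta_t^*\in\{u^-e_1,u^+e_1\}$. The domain is a fixed segment containing both points.

**Lemma 3.7.** *Let $u^+-u^-\le s\le1/2$. Suppose that every price the seller may post satisfies*
$$r(v,u^-)+r(v,u^+)\ge\Delta,\qquad h(v)\le h_0+h_1\,r(v,u^-).$$
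*Then for every integer $1\le n\le\min\{T,1/(64h_0)\}$, some market with variation at most $C_T$ forces regret*
$$\gtrsim\min\Big\{T\Delta,\ \frac{C_T\,n\Delta}{s},\ \frac{T}{nh_1}\Big\}.$$
*The last term is dropped if $h_1=0$.*

*Part 1.* Write $\mu=\mu_K(s)$, and take the pair from Lemma 3.6 for some $s\le\bar s$, where $\bar s$ is a small constant. Fix $\delta>0$ such that the closed $2\delta$-neighborhood of $w(K')$ lies in $W$, and let $\bar s\le\delta$.

If $v-u^-$ is within $\delta$ of $w(K')$, then Lemma 2.1(1) and (9) give $h(v)\lesssim s^2$. Otherwise $r(v,u^-)\gtrsim1$ by Lemma 2.1(2), while $h(v)\le\chi(s)$. So every price satisfies
$$h(v)\lesssim s^2+\bar\chi(s)\,r(v,u^-) \tag{10}$$
with $\bar\chi=\chi$. For a safe seller, take $U_t=[u^-,u^+]$. Every safe price then has $v-u^-$ within $s$ of $w(K')$, so (10) holds with $\bar\chi=0$.

We claim that (10), for any $\bar\chi$ with values in $[0,4]$, forces regret $\gtrsim\Phi(\mu_K,\bar\chi)$. For a small constant $c$, put
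$$\rho=\min\big\{s\mu,\ \nu\mu/s^2,\ \sqrt{\nu\mu/\bar\chi(s)}\big\},\qquad n=\lceil c\rho/(\nu\mu)\rceil .$$
We have $\rho/(\nu\mu)\le\min\{s/\nu,s^{-2}\}$ and $s/\nu\le T$. So $n$ is admissible in Lemma 3.7 when $c$ and $\bar s$ are small. That lemma gives regret
$$\gtrsim T\min\{s\mu,\ \nu n\mu,\ 1/(n\bar\chi(s))\}.$$

The first two terms are $\gtrsim\rho$. If $n=1$, the third is at least $1/4\gtrsim\rho$. If $n>1$, then $n\le2c\rho/(\nu\mu)$, and the third is $\gtrsim\nu\mu/(\rho\bar\chi(s))\ge\rho$. Thus the regret is $\gtrsim T\rho$, which is the minimum in (3) at scale $s$.

Finally, scales above $\bar s$ contribute $O(C_T)$ to (3), while the scale $\bar s$ already contributes $\Omega(C_T)$. This proves the claim and Part 1.

*Part 2.* Here $q$ has a jump or is constant on some interval. Choose $K\Subset K'$ such that the interior of $K$ contains the jump or part of that interval. Then $\mu_K(s)\gtrsim1$, and $J=V/q$ is not constant on $K$. So Lemma 3.6 gives $\Delta\gtrsim s$.

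If $r(v,u^-)\le V(u^-)/2$, then $v\ge V(u^-)/2$ and
$$v\,(p^+-p^-)=g(v,u^+)-g(v,u^-)\le s+r(v,u^-).$$
Otherwise $h(v)\le1\lesssim r(v,u^-)$. By (9), $h(v)\lesssim s+r(v,u^-)$ in both cases. Apply Lemma 3.7 with $n=\lceil\nu^{-1/2}\rceil$ and $s=c\sqrt\nu$ for a small constant $c$. All three terms are $\gtrsim\sqrt{TC_T}$.

The last statement of the theorem follows from (4) and $\sqrt{TC_T}\ge T^{1/3}C_T^{2/3}$. ∎

### 3.4 The Price of Safety

A bounded density gives $\chi(s)\lesssim s$. So by (5) and Theorems 3.2 and 3.5, a tame noise with bounded density has $a=b$. The family of Section 2.4 shows what can happen otherwise.

**Theorem 3.8.** *Let the noise be $\mathbb D_{\alpha,\kappa}$ with $\alpha+\kappa\le1$. Let $K\subset(-1/2,5/2)$ contain $[0,2]$. Then $R_K^{\rm free}=\tilde\Theta(T^aC_T^{1-a})$ and $R_K^{\rm safe}=\tilde\Theta(T^bC_T^{1-b})$, where*
$$b=\frac{2-\alpha}3,\qquad a=\begin{cases}\dfrac{2-\alpha}{4-\alpha-\kappa}&\text{if }\kappa\le\alpha,\\[2mm]\dfrac{1+\kappa}{2+\alpha+\kappa}&\text{if }\kappa\ge\alpha.\end{cases}$$
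*A seller whose only restriction is $v_t\le7/4$ also has minimax regret $\tilde\Theta(T^bC_T^{1-b})$, although every optimal price is at most $3/2$. For $\mathbb D_{0,0}$, we get $a=1/2$ and $b=2/3$.*

*Proof.* By Lemma 2.2 and Theorems 3.2 and 3.5, it suffices to evaluate $\Phi$ with $\mu(s)=s^\alpha$ and $\chi(s)=s^\kappa$. Equation (4) gives $\Phi(\mu,0)\asymp T\nu^{(1+\alpha)/3}=T\nu^{1-b}$.

Divided by $T$, the three terms of (3) are
$$s^{1+\alpha},\qquad\nu s^{\alpha-2},\qquad\nu^{1/2}s^{(\alpha-\kappa)/2}.$$

- If $\kappa\le\alpha$, the second is decreasing and the third is non-decreasing. They meet at $s=\nu^{1/(4-\alpha-\kappa)}\ge\epsilon$, where the first is at least as large.
- If $\kappa\ge\alpha$, the first is increasing and the third is non-increasing. They meet at $s=\nu^{1/(2+\alpha+\kappa)}\le\epsilon$, where the second is at least as large.

In both cases the supremum is the common value at the meeting point, which is $\nu^{1-a}$.

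A safe seller obeys the cap, which gives the upper bound for capped sellers. For the lower bound, follow the proof of Theorem 3.5(1) with the intervals $[0.9,1.1]\Subset[0.8,1.2]$. Every price $v\le7/4$ then has offsets below 1, where $S$ is 2-Lipschitz. So $h(v)\le2s$ by (9), and (10) holds with $\bar\chi(s)=s$. By (5), the regret is $\gtrsim\Phi(\mu,0)$. ∎

These examples exhaust the possibilities.

**Theorem 3.9.** *Consider all noise laws and intervals $I$ that satisfy Assumption 1 and for which $J$ is not constant on $I$. The set of their exponent pairs $(a,b)$ is exactly*
$$\Big\{(a,b):\ \frac13\le b\le\frac23,\quad\frac{3b}{2+3b}\le a\le b\Big\}.$$
*Every such pair is attained by a noise with bounded support and monotone hazard rate.*

*Proof.* Theorems 3.4 and 3.5 give $1/3\le a\le b\le2/3$. We next show $a\ge3b/(2+3b)$. This is immediate if $b=1/3$. If the noise is not tame, then $a\ge1/2\ge3b/(2+3b)$.

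So let the noise be tame, take any $b'\in(1/3,b)$, and put $\gamma=2-3b'\in(0,1)$. If every $K$ had $\mu_K(s)=O(s^\gamma)$, then Theorem 3.2 and (4) would give $b\le b'$. Hence some $K$ has $\mu_K(s)\ge s^\gamma$ along a sequence $s\to0$. Enlarge $K$ so that $J$ is not constant on it.

For each $s$ in this sequence, take $C_T=1$ and $T=\lceil s^{\gamma-4}\rceil$. Since $\chi\le4$, the three terms of (3) are at least $s^{2\gamma-3}$, $s^{\gamma-2}$ and $s^{\gamma-2}/2$. By Theorem 3.5(1), for any fixed $K'$ with $K\Subset K'$,
$$R^{\rm free}_{K'}\gtrsim s^{\gamma-2}\gtrsim T^{(2-\gamma)/(4-\gamma)} .$$
Thus $a\ge(2-\gamma)/(4-\gamma)=3b'/(2+3b')$. Now let $b'\uparrow b$.

Conversely, fix $b\in[1/3,2/3]$ and put $\alpha=2-3b$. As $\kappa$ runs from 0 to $1-\alpha$, the exponent $a$ in Theorem 3.8 moves continuously from $3b/(2+3b)$ to $b$. ∎

*Remark* 3.10. Rare excursions are what give the curved boundary. If the market in Lemma 3.7 takes its two values equally often, the variation budget forces $n\gtrsim s/\nu$. For $\mathbb D_{\alpha,0}$ the lemma then yields only the exponent $1/(2+\alpha)$. For $0<\alpha<1$, this is strictly below the true exponent $(2-\alpha)/(4-\alpha)$.

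## 4 Conclusion

We determined all pairs of free and safe regret exponents for non-stationary contextual pricing with known noise. The rate of BXW is the best possible for any noise with an integrable upper tail and a non-constant optimal price. Whenever a free seller attains the exponent $1/3$, so does a safe one. At every larger safe exponent, safety can carry a polynomial cost, and the exponent gap reaches $1/6$.

Several questions remain. For an individual noise that is not tame, we prove only $1/2\le a\le b\le2/3$. Our algorithms take time exponential in $d$, and we have not optimized their regret in $d$. Finally, Algorithm 2 and the free version of Algorithm 1 use $C_T$, and we do not know whether this is necessary.

## References

D. Baby, J. Xu, and Y.-X. Wang. Non-stationary contextual pricing with safety constraints. *TMLR*, 2023.

G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

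O. Besbes, Y. Gur, and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.

N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

M. C. Cohen, I. Lobel, and R. Paes Leme. Feature-based dynamic pricing. *Management Science*, 2020.

Y. Feng and A. Rezaeimoghadam. Optimal contextual pricing in non-stationary environments. arXiv:2610.39803, 2026.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

A. Javanmard. Perishability of data: dynamic pricing under varying-coefficient models. *JMLR*, 2017.

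F. Jiang and Z. Zhao. On non-stationary dynamic pricing: adaptivity and optimality. arXiv:2607.24115, 2026.

T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.

Y. Li et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

R. Paes Leme, C. Podimata, and J. Schneider. Corruption-robust contextual search through density updates. *COLT*, 2022.

R. Paes Leme, B. Sivan, Y. Teng, and P. Worah. Learning to price against a moving target. *ICML*, 2021.

M. Tullii, S. Gaucher, N. Merlis, and V. Perchet. Improved algorithms for contextual dynamic pricing. *NeurIPS*, 2024.

J. Xu and Y.-X. Wang. Logarithmic regret in feature-based dynamic pricing. *NeurIPS*, 2021.

T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.

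Y.-J. Zhang, Y.-X. Wang, P. Zhao, and K. Jamieson. Universal dynamic portfolios. arXiv:2609.34643, 2026.

Y.-J. Zhang, P. Zhao, and M. Sugiyama. Non-stationary online learning for curved losses: improved dynamic regret via mixability. *ICML*, 2025.

## A Detailed Proofs

### A.1 Proof of Lemma 2.1

*Part 1.* A monotone function whose image is an interval is continuous. So $q$ and $w(u)=V(u)/q(u)-u$ are continuous. Since $q(I)$ is open, $0<q<1$.

For $y<y'$, apply (1) at $y$ with $z=w(y')$, and at $y'$ with $z=w(y)$. Rearranging gives
$$\frac{J(y)}{q(y')}\big(q(y')-q(y)\big)\le w(y)-w(y')\le\frac{J(y')}{q(y)}\big(q(y')-q(y)\big). \tag{11}$$
Thus $w$ is non-increasing. It attains no maximum or minimum on $I$, because $q$ does not. So $W$ is an open interval. Every compact subinterval of $W$ lies in some $w(K)$. Since $S\circ w=q$, the remaining claims follow from (11).

*Part 2.* The function $(u,z)\mapsto V(u)-(u+z)^+S(z)$ is lower semicontinuous. As $|z|\to\infty$, it tends to $V(u)$ uniformly over $u\in K$.

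If it vanishes at $(u,z)$, then (1) shows that $S(z)$ is a subgradient of $V$ at $u$. Since $q$ is continuous, $V$ is differentiable, so $S(z)=q(u)$. Then $u+z=V(u)/q(u)=J(u)$, that is, $z=w(u)$. The function therefore has a positive infimum on the closed set $\{u\in K,\ \operatorname{dist}(z,w(K))\ge\delta\}$.

*Part 3.* If $q$ is strictly increasing on $K'$, then $w(K)$ lies in the interior of $w(K')$. Otherwise $\mu_{K'}\gtrsim1$, and we may enlarge $K'$ until this inclusion holds, changing $\mu_{K'}$ by at most a constant factor.

Let $e=\hat u-u$. Since $r\lesssim1$, we may assume that $|e|$ is below a small constant. Then the offset $J(\hat u)-u=w(\hat u)+e$ equals $w(\tilde u)$ for some $\tilde u\in K'$. Hence
$$r(J(\hat u),u)=V(u)-V(\tilde u)-(u-\tilde u)q(\tilde u)\le|u-\tilde u|\,|q(u)-q(\tilde u)| .$$
Because $w$ is non-increasing, $u$ and $\tilde u$ lie on the same side of $\hat u$.

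- If $\tilde u$ is between $u$ and $\hat u$, the product is at most $|e|\mu_{K'}(|e|)$.
- If $u$ is between $\tilde u$ and $\hat u$, then $|q(u)-q(\tilde u)|\le|q(\hat u)-q(\tilde u)|\lesssim|e|$ by (11). By (2), it follows that $|u-\tilde u|\lesssim\mu_{K'}(|e|)$. ∎

### A.2 Proof of Lemma 2.2

The function $\log(u+z)+\log S(z)$ is strictly concave in $z$ where it is finite. Its first-order condition on $(-1,1)$ is $u=\varphi(z)-z$. When $\alpha=0$, the kink at $z=0$ is optimal for all $u\in[1/2,3/2]$.

As $z$ runs from $-1$ to $1$, $\varphi(z)-z$ decreases from $5/2$ to $-1/2$. So $w$ maps $I$ continuously onto $(-1,1)$, and $q(I)=(S(1),1)$ is open. The price $J(u)=u+w(u)$ lies in $[1/2,3/2]$ and is strictly increasing near $u=1$.

Let $D=|w(y)-w(y')|$. Then $|q(y)-q(y')|\asymp D$ and $D\le|y-y'|\le D+D^\alpha$, reading $0^0=1$. This gives $\mu_K(s)\lesssim s^\alpha$. If $\alpha>0$, the points $y=1$ and $y'=1-D-D^\alpha/2$, with $D\asymp s$, give the reverse bound. If $\alpha=0$, the reverse bound holds because $q$ is constant near 1.

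We have $S(z)-S(z+s)\lesssim s^\kappa$, so $\chi(s)\lesssim s^\kappa$. For the reverse bound, take $(z,z')=(1,1+s)$ if $\kappa=0$. Otherwise take $z'=1+\kappa/2$ and $z=z'-\min\{s,\kappa/2\}$. In both cases $S(z')=0$ and $\Gamma\asymp s^\kappa$, so the ratio is at least $2\Gamma$. With these pairs, every probe of Algorithm 1 has price above $1/2$. ∎

### A.3 Proof of Lemma 3.1

Let $\bar\theta_1$ be a net point nearest to $\theta_1^*$. Keep the current point as long as it is within $s$ of $\theta_t^*$. When it is not, replace it by a net point nearest to $\theta_t^*$. Between consecutive choices, $\theta_t^*$ travels more than $s-1/(2T)\ge s/2$. So time splits into at most $1+2C_T/s$ stretches on which $\bar\theta_t$ is constant.

On a stretch $[t_1,t_2]$ with net point $\bar\theta$, the update (6) gives
$$1\ge P_{t_2+1}(\bar\theta)\ge\frac1{T|\mathcal N|}\prod_{t=t_1}^{t_2}\Big(1-\frac1T\Big)M_t(\bar\theta).$$
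Taking logarithms and summing over the stretches,
$$\sum_t\log M_t(\bar\theta_t)\le(1+2C_T/s)\log(T|\mathcal N|)+2\lesssim\Lambda/s .\qquad∎$$

### A.4 Proof of Lemma 3.3

Fix $j$, put $s=s_j$, and take $\bar\theta_t$ from Lemma 3.1. Write $e_t=\hat u_t^j-u_t$ and $\psi_t=\psi(\hat u_t^j-u_t(\bar\theta_t))$. Both are determined before Step 3 of round $t$, and $|u_t(\bar\theta_t)-u_t|\le s$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\mathbb E\sum_t\big(\zeta_t\psi_t-\zeta_t^2\psi_t^2\big)\lesssim\Lambda/s. \tag{12}$$
Call the conditional expectation of a summand, given everything up to the selection in Step 3, the *gain*. It is zero when the tracker is handled by Step 6.

*Passive trackers.* Either $\psi_t=0$ or it has the sign of $e_t$, and $|\psi_t|\le\beta|e_t|/2$. In Step 5 the signal has mean $m_t=S(v_t-\hat u_t^j)-S(v_t-u_t)$, which satisfies $m_te_t\ge0$. So the gain is always at least $-1/4$.

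Suppose that one of the offsets $v_t-\hat u_t^j$ and $v_t-u_t$ is within $8\delta$ of $w(K)$. Then $|m_t|\ge\beta|e_t|$ by (7), and the gain is at least
$$\beta|e_t||\psi_t|-\psi_t^2\ge\tfrac\beta2|e_t||\psi_t| .$$
This is non-negative, and it is $\gtrsim s^2$ when the tracker fails.

The last projection ensures $|\hat u_t-\hat u_t^0|\le4\delta$, and $v_t=\hat u_t+w(\hat u_t)$. So the condition on offsets always holds for $j=0$. Step 5 occurs with probability at least $1/2$, and (12) gives $F_0\lesssim\Lambda$.

If tracker 0 does not fail, then $|\hat u_t-u_t|\le8\delta$, and the condition holds for every $j$. Hence $s^2F_j\lesssim\Lambda/s+F_0\lesssim\Lambda/s$.

*Probing trackers.* If $\psi_t\ne0$, then $e_t$ has the same sign and $|e_t|>s$. When the tracker is selected, its signal has mean $m_t=p-S(e_t+(z+z')/2)$. By monotonicity of $S$, $m_t$ has the sign of $e_t$ and $|m_t|\ge\Gamma/2$. The second moment of the signal is
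$$p(1-p)+m_t(2p-1)\le p(1-p)+|m_t| .$$
Using $|\psi_t|\le\lambda\le1/2$, the gain is at least
$$|\psi_t|\big(|m_t|-\lambda p(1-p)-\lambda|m_t|\big)\ge|\psi_t|\,\Gamma/8 .$$
When the tracker fails, $|\psi_t|=\lambda$ and the gain is $\gtrsim\chi(s)$. So (12) gives $\pi_j\chi(s)F_j\lesssim\Lambda/s$. ∎

### A.5 Proof of Lemma 3.6

Let $V_{\min},V_{\max},q_{\min}$ be the extreme values on $K'$, and write $\mu=\mu_K(s)$. It suffices to find two points $u,u'\in K'$ at distance $O(s)$ that satisfy the stated inequality. We can then shrink $s$ by a constant factor and use (2). The two points are necessarily distinct, since $r(J(u),u)=0$.

For a price $v$, write $r=r(v,u)$ and $r'=r(v,u')$. The inequality is trivial if either exceeds $V_{\min}/2$. So assume that neither does, which implies $v\ge V_{\min}/2$.

Let $p=S(v-u)=(V(u)-r)/v$. For $\sigma>0$ with $u\pm\sigma\in I$, inequality (1) gives $V(u\pm\sigma)\ge V(u)-r\pm\sigma p$. By convexity, $q(u-\sigma)-r/\sigma\le p\le q(u+\sigma)+r/\sigma$. Hence, for a constant $A$,
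$$q(u-\sigma)-\frac{Ar}\sigma\ \le\ \frac{V(u)}v\ \le\ q(u+\sigma)+\frac{Ar}\sigma. \tag{13}$$
The same holds for $u'$ and $r'$.

Put $m=5V_{\max}/q_{\min}^2$. We claim that there are $y,y'\in K$ satisfying one of the following.

- **(a)** $|y-y'|\le s$ and $D:=1/J(y)-1/J(y')\gtrsim\mu$.
- **(b)** $y'-y\ge\max\{\mu/2,\ 3ms\}$ and $q(y')-q(y)\le s$.

Let $A_1$ be a large constant. Suppose first that $\mu\le A_1s$. Join two fixed points of $K$ with different values of $J$ by $O(1/s)$ steps of length at most $s$. One step changes $1/J$ by $\Omega(s)$, which gives (a).

If $\mu>A_1s$, then $\mu$ equals one of the two suprema in its definition. The second supremum gives (b). The first gives a pair with $|y-y'|\le s$ and $|q(y)-q(y')|\ge\mu/2$. Since $1/J=q/V$,
$$|1/J(y)-1/J(y')|\ge\frac{\mu}{2V_{\max}}-\frac{s}{V_{\min}^2}\gtrsim\mu,$$
which gives (a). This proves the claim.

*Case (a).* Take $u=y+\sigma$ and $u'=y'-\sigma$ with $\sigma\le s$. Use the left side of (13) at $u$ and the right side at $u'$. Since $V$ is 1-Lipschitz and $v\ge V_{\min}/2$, there is a constant $A_2$ with
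$$\frac1{J(y)}-A_2\Big(\frac r\sigma+\sigma\Big)\le\frac1v\le\frac1{J(y')}+A_2\Big(\frac{r'}\sigma+\sigma\Big).$$
Choose $\sigma=\min\{s,D/(4A_2)\}$, which is $\gtrsim s$ and does not depend on $v$. Then $r+r'\ge\sigma D/(2A_2)\gtrsim s\mu$, and $|u-u'|\le3s$.

*Case (b).* Take $\sigma=(y'-y)/3$, $u=y+\sigma$ and $u'=u+ms$. Then $u'+\sigma\le y'$. Suppose that $A(r+r')/\sigma\le s$. For $s\le q_{\min}/2$, inequality (13) gives
$$\frac1v\ge\frac{q_{\min}}{2V_{\max}},\qquad\frac{V(u')-V(u)}v\le q(y')-q(y)+s\le2s .$$
But $V(u')-V(u)\ge q_{\min}ms$, so the first inequality implies $(V(u')-V(u))/v\ge5s/2$. This contradicts the second. Therefore $r+r'>s\sigma/A\gtrsim s\mu$. ∎

### A.6 Proof of Lemma 3.7

**The market.** Use $m=\lfloor T/n\rfloor\ge T/(2n)$ blocks of length $n$, and set
$$k=\lfloor C_T/(2s)\rfloor\ge C_T/(4s),\qquad \pi=\min\{1/2,\ C_T/(8sm)\}.$$
Call a block *live* if fewer than $k$ earlier blocks had value $u^+$. A live block has value $u^+$ with probability $\pi$, by an independent coin, and value $u^-$ otherwise. All other rounds have value $u^-$.

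The total variation is at most $2ks\le C_T$. By Markov's inequality, each block is live with probability at least $1-m\pi/k\ge1/2$.

**One live block.** Condition on the past and on the seller's random seed, so that the seller is deterministic within the block. Let $\mathbb P^\pm$ be the laws of the block's feedback under $u^\pm$, and let $R^\pm$ be the corresponding expected regrets. Put
$$Q=\min\Big\{\frac{n\Delta}2,\ \frac1{64h_1}\Big\},\qquad E=\Big\{\sum_{t\in\text{block}}r(v_t,u^-)\le Q\Big\}.$$

Cut the transcript just before the feedback of the first round in which the running sum of $r(v_t,u^-)$ exceeds $Q$. The resulting transcripts are the leaves of a binary tree, and $E$ is the set of leaves where no cut occurred. Along every path, the sum of $h(v_t)$ over rounds with feedback is at most $nh_0+h_1Q\le1/32$.

We claim that, in such a tree, the affinity $\sum_{\text{leaves}}\sqrt{\mathbb P^-\mathbb P^+}$ is at least one minus the largest path sum. This follows by induction on the depth. If the root has information $h$ and both subtrees have affinity at least $1-H\ge0$, then the tree has affinity at least $(1-h)(1-H)\ge1-h-H$.

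The total variation distance between the two laws on the leaves is therefore at most $\sqrt{1-(31/32)^2}\le1/4$. There are now two cases.

- If $\mathbb P^-(E)\le1/2$, then $R^-\ge Q/2$.
- Otherwise $\mathbb P^+(E)\ge1/4$. On $E$ we have $\sum_tr(v_t,u^+)\ge n\Delta-Q\ge n\Delta/2$, so $R^+\ge n\Delta/8$.

In both cases, $(1-\pi)R^-+\pi R^+\ge\min\{Q/4,\ \pi n\Delta/8\}$.

**Summing over blocks.** The regret, averaged over the market's coins, is at least
$$\frac m2\min\Big\{\frac Q4,\ \frac{\pi n\Delta}8\Big\}\gtrsim\min\Big\{T\Delta,\ \frac{T}{nh_1},\ \frac{C_T\,n\Delta}s\Big\}.$$
Some outcome of the coins forces at least this much regret. ∎
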